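# Homogeneous Bishop-Phelps cones in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Banach spaces contain a cone that has a nonempty interior, is a Bishop-Phelps cone (BP cone) for some equivalent norm, and is homogeneous, i.e., its linear automorphisms act transitively on its interior. We prove that every such space is superreflexive. If, in addition, the one-parameter groups of automorphisms move an interior point in every direction, the space is isomorphic to a Hilbert space. This additional assumption cannot be dropped. For $1<p<\infty$, the Lorentz cones over $l_p$, $L^p$ and the Schatten class $S_p$ are retracts of smooth, strictly convex, homogeneous BP cones in nonseparable spaces. A separable Banach lattice embeds into a space with a homogeneous BP cone with nonempty interior exactly when it is superreflexive. In the Hilbert space of density continuum we obtain smooth, strictly convex, homogeneous cones that are not second-order cones, which is impossible in finite dimensions. We close with a short application to approximation.

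## 1. Introduction

The standard cones of conic programming are the nonnegative orthant, the second-order cone and the cone of positive semidefinite matrices. Each is *homogeneous*: any interior point can be moved to any other by a linear automorphism of the cone. All Slater points therefore look alike, and an interior point method can rescale the problem at every step, compare [7].

In infinite dimensional optimization a natural class of ordering cones is that of the Bishop-Phelps cones $C(\ell)=\{x:\ell(x)\ge\|x\|\}$. Ha and Jahn [8] proved that every infinite dimensional Banach space has an equivalent norm for which some BP cone given by the equation $\ell(x)=\|x\|$ has interior points. As examples they introduced Lorentz cones in $l_p$, $c_0$ and $c$. So a nonempty interior places no restriction on the isomorphic type of the space. Here we ask what happens if the cone must also have the symmetry of the second-order cone.

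In finite dimensions homogeneous cones are described by the theory of Vinberg [20]. It implies that the only strictly convex ones are the second-order cones. For the nonhomogeneity of the finite dimensional $p$-cones, see Ito and Lourenço [10]. In infinite dimensions, Chu [6] related self-dual homogeneous cones in Hilbert spaces to Jordan algebras. Lemmens, Roelands and van Imhoff [13] characterized second-order cones, among strictly convex cones, by the existence of an antihomogeneous order-reversing bijection of the interior with order-reversing inverse. These two works start from an inner product or from an inversion. We assume neither.

**The main results** concern BP cones with nonempty interior.

1. A Banach space with a homogeneous cone of this kind is superreflexive. A dense orbit already suffices (Theorem 3.1).
2. A Banach space has an *infinitesimally* homogeneous cone of this kind if and only if it is isomorphic to a Hilbert space (Theorem 4.1).
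3. If the square of a norm satisfies a doubling inequality for second differences, then its Lorentz cone is a retract of a smooth, strictly convex, homogeneous BP cone in a nonseparable space (Theorem 5.1). The inequality holds in every complex interpolation space between a Banach space and a Hilbert space (Theorem 6.1). Hence superreflexivity is the only obstruction to embedding a separable Banach lattice into a space with a homogeneous cone of this kind (Theorem 6.2).

Several ideas come from elsewhere. The doubling inequality is a form of the quasisymmetric convexity of Benoist [3]. Countable perturbations are absorbed by an uncountable index set, as in the nonseparable transitive $L^p$ spaces of Pełczyński and Rolewicz, see [5]. The proof of Theorem 6.1 uses Stein's method of analytic families of operators [19].

Section 2 contains the definitions. Sections 3 and 4 treat the two necessary conditions, and Section 5 the construction. Classical spaces are considered in Section 6 and an application in Section 7.

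## 2. Solid and homogeneous BP cones in Banach spaces

Banach spaces are real and nonzero unless stated otherwise, and operators are bounded and linear. By $B(x,\rho)$ we denote a closed ball. For a convex cone $K$ we write $x\le y$ if $y-x\in K$, and $K^*$ is the dual cone.

**Definition 2.1.** A closed convex cone $K$ in a Banach space $X$ is a *solid BP cone* if there are $\ell\in X^*$, $e\in X$ and $\rho>0$ such that
$$\|x\|\le \ell(x)\ \text{ for all }x\in K,\qquad B(e,\rho)\subset K. \tag{1}$$

**Remark 2.1.** The first condition says that $K$ has a bounded base. It holds for a positive multiple of $\ell$ exactly when $\ell\in\operatorname{int}K^*$. By [8, Theorem 4.1 and Lemma 4.1], see also [16], solid BP cones are precisely the cones with nonempty interior that become BP cones given by an equation after an equivalent renorming.

**Lemma 2.1.** *If (1) holds and an operator $g$ maps $K$ into $K$, then $\|g\|\le \ell(ge)/\rho$.*

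*Proof.* For $\|x\|\le\rho$ we have $g(e\pm x)\in K$. Hence $2\|gx\|\le\ell(g(e+x))+\ell(g(e-x))=2\ell(ge)$. □

An *automorphism* of $K$ is an invertible operator $g$ with $gK=K$. Let $\mathfrak g$ be the set of operators $D$ such that $\exp(tD)$ is an automorphism for every real $t$. It is a closed linear subspace of the space of operators, by the Lie product formula. It is also invariant under conjugation by automorphisms.

**Definition 2.2.** A solid BP cone $K$ is called

- *almost homogeneous* if the orbit of some interior point under the automorphisms is dense in $K$;
- *homogeneous* if the automorphisms act transitively on $\operatorname{int}K$;
- *infinitesimally homogeneous* if it is homogeneous and $\{De:D\in\mathfrak g\}=X$ for some, and hence every, interior point $e$.

In finite dimensions the last two notions coincide.

**Definition 2.3.** A cone $C\subset X$ is a *section* of a cone $K\subset Z$ if $C=J^{-1}(K)$ for an isomorphic embedding $J:X\to Z$. It is a *retract* of $K$ if there are operators $J:X\to Z$ and $P:Z\to X$ with $PJ=\mathrm{id}$, $J(C)\subset K$ and $P(K)\subset C$.

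A retract is both a section and a linear image of $K$. The *Lorentz cone over* a Banach space $E$ is the solid BP cone
$$L(E):=\{(t,x)\in\mathbb R\times E:\|x\|\le t\}.$$
A cone linearly isomorphic to $L(H)$ for a Hilbert space $H$ is called a *second-order cone*. The following fact explains why we shall look at sections and retracts.

**Proposition 2.1.** *The cone $L(E)$ is homogeneous if and only if $E$ is a Hilbert space. In that case it is infinitesimally homogeneous.*

*Proof.* Let $E$ be a Hilbert space and $\|a\|=1$. The operator $D_a(t,x)=(\langle a,x\rangle,ta)$ generates a group preserving $t^2-\|x\|^2$, and $\exp(\tau D_a)(1,0)=(\cosh\tau,(\sinh\tau)a)$. These groups and the positive scalars give infinitesimal homogeneity.

Conversely, let $L(E)$ be homogeneous. Conjugating the automorphism $(t,x)\mapsto(t,-x)$, we get for every interior point $a$ an automorphism $s_a(z)=2f_a(z)a-z$, where $f_a$ is a functional with $f_a(a)=1$. It preserves every subspace containing $a$.

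Let $F\subset E$ be two-dimensional. Two linearly independent interior points of $L(F)$ span a plane that meets $L(F)$ in a sector. Write the first point as $u+v$, with $u,v$ on the two edges. For $a=\lambda u+v$ with $\lambda>0$, the reflection $s_a$ fixes $a$ and exchanges the edges. Hence $s_a(u+v)=\lambda u+\lambda^{-1}v$, which is proportional to the second point for a suitable $\lambda$.

Thus $L(F)$ is homogeneous. A three-dimensional homogeneous cone is a cone over an ellipse or a triangle [20], so the unit ball of $F$ is an ellipse. The parallelogram law follows. □

## 3. Homogeneous BP cones and the superreflexivity of Banach spaces

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $X_{\mathcal U}$ consists of the classes $[x_n]$ of bounded sequences, with the norm $\lim_{\mathcal U}\|x_n\|$. Bounded sequences of operators or functionals act on it termwise. We write $f_{\mathcal U}$ for the functional given by a constant sequence, and identify $X$ with the constant sequences. The space $X$ is superreflexive if and only if $X_{\mathcal U}$ is reflexive [9].

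For a closed convex cone $K$, put $K_{\mathcal U}:=\{[x_n]:x_n\in K\}$. This convex cone is closed, being the zero set of $[x_n]\mapsto\lim_{\mathcal U}\operatorname{dist}(x_n,K)$. If $K$ satisfies (1), then $K_{\mathcal U}$ satisfies (1) with $\ell_{\mathcal U}$, $e$ and $\rho$.

The next property takes the place of the rank of a finite dimensional homogeneous cone.

**Definition 3.1.** A convex cone $K$ has *property* $(P_N)$ if for all $u_1,\dots,u_N\in K$ there is an index $i$ with $u_i\le\sum_{j\ne i}u_j$.

This property passes from $K$ to $K_{\mathcal U}$, because one of the $N$ indices works along the ultrafilter.

**Lemma 3.1.** *An almost homogeneous solid BP cone has property $(P_N)$ for some $N$.*

*Proof.* Let (1) hold with a point $e$ whose orbit is dense, and let $N\ge2\ell(e)/\rho$. The tuples violating $(P_N)$ form a relatively open subset of $K^N$, invariant under automorphisms. Suppose that it is nonempty. A small change of $u_1$ makes $u_1$ interior, and a second small change puts $\sum_j u_j$ into the orbit of $e$. So we may assume that $\sum_j u_j=e$.

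Some index $i$ satisfies $\|u_i\|\le\ell(u_i)\le\rho/2$. Then $e-2u_i\in K$, which says that $u_i\le\sum_{j\ne i}u_j$. This is a contradiction. □

**Lemma 3.2.** *Let $K$ be a closed convex cone in a Banach space $X$, and let $\ell\in X^*$ satisfy $\|x\|\le\ell(x)$ on $K$. If $K$ has property $(P_N)$, then $S:=\{x\in K:\ell(x)=1\}$ is weakly compact.*

*Proof.* We use induction on $N$, for all spaces at once. If $N=1$, then $K=\{0\}$ and $S$ is empty. Let $N\ge2$ and suppose that $S$ is not weakly compact.

By James' theorem [11], some $f\in X^*$ does not attain its infimum on $S$. After subtracting a multiple of $\ell$, we have $f>0$ on $S$ and $\inf_Sf=0$. Take $y_k\in S$ with $f(y_k)\to0$, and let $z\in X^{**}$ be a weak* cluster point of $(y_k)$. Since $S$ is weakly closed, $z\notin X$. Fix $0<\delta<\operatorname{dist}(z,X)$.

We choose $f_n\in X^*$ and $x_n\in S$ recursively. The norm of $z$ on the annihilator of a finite dimensional subspace of $X$ equals its distance from that subspace. Hence there is $f_n$ of norm one that vanishes at $x_1,\dots,x_{n-1}$ and has $z(f_n)>\delta$. Then we choose $x_n$ among the $y_k$ with $f(x_n)<1/n$ and $f_i(x_n)>\delta$ for all $i\le n$.

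Consider the closed convex cone $F:=K_{\mathcal U}\cap\ker f_{\mathcal U}$. We claim that it has property $(P_{N-1})$. Given $u_1,\dots,u_{N-1}\in F$ and $t>0$, apply $(P_N)$ to these vectors and $tx_1$. The dominated vector cannot be $tx_1$, because $f_{\mathcal U}$ is nonnegative on $K_{\mathcal U}$ and $f(x_1)>0$. So one index $i\le N-1$ works for a sequence of values $t\to0$. The claim follows from the closedness of $K_{\mathcal U}$.

By induction, $\{u\in F:\ell_{\mathcal U}(u)=1\}$ is weakly compact. It contains the vectors $\xi_k:=[x_{n+k}]_n$. The functionals $\varphi_i:=[f_{n+i}]_n$ have norm at most one and satisfy
$$\varphi_i(\xi_k)\ge\delta\quad(k\ge i),\qquad \varphi_i(\xi_k)=0\quad(k<i).$$
Let $\xi$ be a weak cluster point of $(\xi_k)$. The first relation gives $\varphi_i(\xi)\ge\delta$ for all $i$. Since $\xi$ lies in the norm closed convex hull of the $\xi_k$, the second gives $\varphi_i(\xi)\to0$. This is a contradiction. □

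**Theorem 3.1.** *A Banach space that contains an almost homogeneous solid BP cone is superreflexive.*

*Proof.* By Lemma 3.1 the cone $K$, and hence $K_{\mathcal U}$, has property $(P_N)$. By Lemma 3.2 the set $\{u\in K_{\mathcal U}:\ell_{\mathcal U}(u)\le1\}$ is weakly compact. It has interior points, so $X_{\mathcal U}$ is reflexive. □

**Remark 3.1.** The bounded base is essential. Multiplication operators act transitively on the interior of the nonnegative cone of $C[0,1]$.

## 4. Infinitesimally homogeneous BP cones and Hilbert spaces

In this section we prove the following characterization.

**Theorem 4.1.** *A Banach space contains an infinitesimally homogeneous solid BP cone if and only if it is isomorphic to a Hilbert space.*

Let $\sigma_1,\sigma_2,\dots$ be independent symmetric random signs. Let $T_m(X)\le\sqrt m$ be the least constant such that
$$\Big(\mathbb E\Big\|\sum_{i=1}^m\sigma_iv_i\Big\|^2\Big)^{1/2}\le T_m(X)\Big(\sum_{i=1}^m\|v_i\|^2\Big)^{1/2}\quad\text{for all }v_1,\dots,v_m\in X.$$
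The space has *type 2* if $\sup_mT_m(X)<\infty$. We use three known theorems.

- (Kwapień [12]) If $X$ and $X^*$ have type 2, then $X$ is isomorphic to a Hilbert space.
- (Pisier [18]) If $X$ does not contain the spaces $l_1^n$ uniformly, in particular if $X$ is superreflexive, then the projections $W\mapsto\sum_{i\le m}\sigma_i\mathbb E(\sigma_iW)$ on $L^2(X)$ have norms bounded by a constant $\kappa$ independent of $m$.
- (Ryll-Nardzewski, see [15]) A group of linear isometries that preserves a nonempty weakly compact convex set fixes a point of it.

**Lemma 4.1.** *A Banach space $X$ with an infinitesimally homogeneous solid BP cone has type 2.*

*Proof.* Let (1) hold with $\|e\|=1$, and put $r:=\|\ell\|\ge1$. By the open mapping theorem there is $M\ge1$ such that every $v\in X$ equals $De$ for some $D\in\mathfrak g$ with $\|D\|\le M\|v\|$.

Put $\eta:=(34M^3)^{-1/2}$ and let $\sum_{i=1}^m\|v_i\|^2=\eta^2$. Write $v_i=D_ie$ with $d_i:=\|D_i\|\le M\|v_i\|$. Then $\sum_i d_i^2\le s:=1/(34M)$. Consider the random vector
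$$W:=\exp(\sigma_mD_m)\cdots\exp(\sigma_1D_1)e\in K.$$
We have $\exp(\sigma_iD_i)=C_i+\sigma_iS_i$, where $C_i:=\cosh D_i$ and $S_i:=\sinh D_i$. The power series give
$$\|C_i-\mathrm{id}\|\le d_i^2,\qquad\|S_i\|\le2d_i,\qquad\|S_i-D_i\|\le d_i^3 .$$
For $x\in K$, the inequality $\|x\|\le\ell(x)$ yields
$$\mathbb E\,\ell(\exp(\sigma_iD_i)x)^2=\ell(C_ix)^2+\ell(S_ix)^2\le(1+7r^2d_i^2)\,\ell(x)^2 .$$
By independence,
$$\mathbb E\|W\|^2\le\mathbb E\,\ell(W)^2\le r^2\exp(7r^2)=:c^2. \tag{2}$$

Next, we have
$$w_i:=\mathbb E(\sigma_iW)=(C_m\cdots C_{i+1})\,S_i\,(C_{i-1}\cdots C_1)e.$$
Each product in parentheses differs from the identity by at most $\exp(s)-1\le2s$ and has norm at most 3. Therefore
$$\|w_i-v_i\|\le 12sd_i+4sd_i+sd_i\le\tfrac12\|v_i\|.$$
The space is superreflexive by Theorem 3.1, so Pisier's theorem applies to $W$. Writing $v_i=w_i+(v_i-w_i)$ and using (2), we obtain
$$\Big(\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|^2\Big)^{1/2}\le\kappa c+\tfrac12T_m(X)\,\eta .$$
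The supremum of the left side over the admissible $v_i$ is $T_m(X)\eta$. Hence $T_m(X)\le2\kappa c/\eta$. □

We cannot simply apply Lemma 4.1 to $X^*$, since nothing has been assumed about the dual cone. Fixed points will provide the link.

**Lemma 4.2.** *Let $G$ be a norm bounded group of operators on a reflexive space. For every $x$, the set $\operatorname{cl}\operatorname{conv}(Gx)$ contains a fixed point of $G$. If $G$ preserves a closed convex cone and $x$ is interior to it, so is this fixed point.*

*Proof.* The group acts by isometries of the equivalent norm $\sup_{g\in G}\|g\,\cdot\|$, so the Ryll-Nardzewski theorem applies. Suppose that $\|g\|\le c$ on $G$ and that the cone contains $B(x,\rho)$. Then it contains $B(y,\rho/c)$ for all $y\in Gx$, and hence for all $y\in\operatorname{cl}\operatorname{conv}(Gx)$. □

*Proof of Theorem 4.1.* The "if" part follows from Proposition 2.1 (in dimension one, take a half-line). Let $K\subset X$ be infinitesimally homogeneous, with $e$ and $M$ as in the proof of Lemma 4.1. The spaces $X$ and $X_{\mathcal U}$ are reflexive. By Lemma 4.1 and Kwapień's theorem, it suffices to show that $X^*$ has type 2.

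*Step 1: an operator from $X$ to $X^*$.* The group $G_e$ of automorphisms fixing $e$ is bounded, by Lemma 2.1. By Lemma 4.2 its adjoints fix an interior point of $K^*$. We may therefore assume that the functional $\ell$ in (1) is invariant under $G_e$.

If $D\in\mathfrak g$ and $De=0$, then $\exp(tD)\in G_e$, so $\ell\circ D=0$. Hence
$$Q(De):=\ell\circ D\qquad(D\in\mathfrak g)$$
defines an operator $Q:X\to X^*$ of norm at most $M\|\ell\|$.

*Step 2: a fixed point in the ultrapower.* Let $\widetilde G$ be the group of automorphisms of $K_{\mathcal U}$ that preserve $\ell_{\mathcal U}$. By Lemmas 2.1 and 4.2, it fixes an interior point $\tilde e$ of $K_{\mathcal U}$. Since $\tilde e-\tau e\in K_{\mathcal U}$ for small $\tau>0$, there are $\lambda\ge1$ and a representation $\tilde e=[e_n]$ with
$$\lambda^{-1}e\le e_n\le\lambda e\quad\text{for all }n. \tag{3}$$
Every sequence in $G_e$ defines an element of $\widetilde G$. Thus
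$$\lim_{\mathcal U}\ \sup_{g\in G_e}\|ge_n-e_n\|=0 .$$
Replace each $e_n$ by a fixed point of $G_e$ in $\operatorname{cl}\operatorname{conv}(G_ee_n)$. This preserves both $\tilde e$ and (3).

*Step 3: uniformly surjective operators.* For $D\in\mathfrak g$, the equality $De=0$ now implies $De_n=0$. So
$$R_n(De):=De_n\qquad(D\in\mathfrak g)$$
defines a bounded sequence of operators on $X$.

Choose automorphisms $g_n$ with $g_ne=e_n$. By (3), $g_ne\le\lambda e$ and $g_n^{-1}e\le\lambda e$. By Lemma 2.1, the operators $g_n^{\pm1}$ are uniformly bounded. Given $v\in X$, write $g_n^{-1}v=D'e$ with $\|D'\|\le M\|g_n^{-1}v\|$, and put $D:=g_nD'g_n^{-1}\in\mathfrak g$. Then $R_n(De)=v$ and $\|De\|\le M_1\|v\|$, with $M_1$ independent of $n$ and $v$. Consequently,
$$\|f\|\le M_1\|R_n^*f\|\quad\text{for all }f\in X^*\text{ and all }n. \tag{4}$$

*Step 4: comparison with $Q$.* Put $\varepsilon:=1/(2M_1)$. We claim that for some $n$,
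$$\|R_nv\|\le n\|Qv\|+\varepsilon\|v\|\quad\text{for all }v\in X. \tag{5}$$
Otherwise there are unit vectors $v_n=D_ne$, with $D_n\in\mathfrak g$ and $\|D_n\|\le M$, such that
$$\|D_ne_n\|>n\|\ell\circ D_n\|+\varepsilon .$$
The left side is bounded, so $\|\ell\circ D_n\|\to0$. Hence $\widetilde D:=[D_n]$ satisfies $\ell_{\mathcal U}\circ\widetilde D=0$, and $\exp(t\widetilde D)=[\exp(tD_n)]$ belongs to $\widetilde G$ for all $t$. This forces $\widetilde D\tilde e=0$, whereas $\|\widetilde D\tilde e\|\ge\varepsilon$. The claim is proved.

*Step 5: type 2 of the dual.* Fix $n$ as in (5) and let $f\in X^*$. Equip $X^*\times X$ with the norm $n\|\cdot\|+\varepsilon\|\cdot\|$. By (5), the functional $(Qv,v)\mapsto f(R_nv)$ has norm at most $\|f\|$ on its domain. The Hahn-Banach theorem and reflexivity give $x\in X$ and $h\in X^*$ with
$$R_n^*f=Q^*x+h,\qquad\|x\|\le n\|f\|,\qquad\|h\|\le\varepsilon\|f\| .$$
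Apply this to each of $f_1,\dots,f_m$, and apply (4) to $\sum_i\sigma_if_i$. We obtain
$$T_m(X^*)\le M_1n\|Q\|\,T_m(X)+\tfrac12T_m(X^*).$$
By Lemma 4.1, $\sup_mT_m(X^*)<\infty$. □

## 5. Homogeneous BP cones other than second-order cones

Let $E$ be a Banach space and let $\psi:E\to\mathbb R$ be convex. Assume that $\psi(\lambda x)=\lambda^2\psi(x)$ for $\lambda\ge0$, and that $c_1\|x\|^2\le\psi(x)\le c_2\|x\|^2$ with $c_1,c_2>0$. Then $\psi$ is continuous. With $\psi'(x;h)$ denoting the directional derivative, put
$$\Delta(x,h):=\psi(x+h)+\psi(x-h)-2\psi(x),$$
$$\beta(x,h):=\psi(x+h)-\psi(x)-\psi'(x;h).$$

**Definition 5.1.** Such a function $\psi$ is *doubling*, with constant $A$, if
$$\Delta(x,2h)\le A\,\Delta(x,h)\quad\text{for all }x,h\in E. \tag{6}$$
A norm is called doubling if its square is.

**Lemma 5.1.** *A doubling function is Gâteaux differentiable, and*
$$\Delta(x+\tfrac h2,\tfrac h2)\le\beta(x,h)\le\Delta(x,h)\le A^2\Delta(x+\tfrac h2,\tfrac h2). \tag{7}$$
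*Moreover, $\beta(x,h)>0$ for $h\ne0$.*

*Proof.* The first two inequalities follow from convexity. Let $\mu$ be the second derivative of $t\mapsto\psi(x+th)$, which is a nonnegative measure. For $c\in\mathbb R$ and $r>0$,
$$\Delta(x+ch,rh)=\int(r-|t-c|)_+\,d\mu(t). \tag{8}$$
Hence $\Delta(x,h)\le\Delta(x+\frac h2,2h)$, and two applications of (6) give the third inequality.

It follows that $\Delta(x,th)\le A^2\beta(x,th)=o(t)$ as $t\downarrow0$. Thus the continuous sublinear function $\psi'(x;\cdot)$ is odd, and therefore linear. Finally, $\beta(x,h)=0$ implies $\Delta(x,2^kh)=0$ for all $k$. The lower bound on $\psi$ then gives $h=0$. □

For a family $b=(b_i)_{i\in I}$ in $E$, not necessarily bounded, define
$$\Phi_b(h):=\sum_{i\in I}\beta(b_i,h_i),\qquad Y_b:=\{h\in E^I:\Phi_b(h)<\infty\}.$$
By Lemma 5.1, every element of $Y_b$ has countable support.

**Lemma 5.2.** *Let $\psi$ be doubling.*

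*(i) The set $Y_b$ is a Banach space with continuous coordinate maps under the norm*
$$\|h\|:=\inf\Big\{\tau>0:\sum_i\Delta(b_i,h_i/\tau)\le1\Big\}.$$
*The function $\Phi_b$ is convex and continuous on $Y_b$, and $\|h\|\le1+A^2\Phi_b(h)$.*

*(ii) For $u\in Y_b$ the sets $Y_{b+u}$ and $Y_b$ coincide, and there is $\Lambda_u\in Y_b^*$ such that*
$$\Phi_b(u+h)=\Phi_b(u)+\Lambda_u(h)+\Phi_{b+u}(h)\quad\text{for all }h\in Y_b. \tag{9}$$

*(iii) The function $\Phi_b$ is strictly convex and Gâteaux differentiable.*

*Proof.* (i) The function $\Theta(h):=\sum_i\Delta(b_i,h_i)$ is convex and even. It satisfies $\Theta(2h)\le A\Theta(h)$ and $\Phi_b\le\Theta\le A^2\Phi_b$. Hence $Y_b$ is a linear space and the formula defines a seminorm.

If $\Theta(h)\le1$, then $\psi(b_i+h_i)\le1+2\psi(b_i)$. So each coordinate map is bounded, and the seminorm is a norm. A Cauchy sequence converges coordinatewise, and Fatou's lemma shows that it converges in norm.

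The finite convex function $\Phi_b$ is at most 1 on the open unit ball, so it is continuous. Convexity of $\Theta$ gives $\|h\|\le\max\{1,\Theta(h)\}$, which proves the last inequality.

(ii) Put $\lambda_i(h):=\psi'(b_i+u_i;h_i)-\psi'(b_i;h_i)$. This is linear in $h$, and
$$\beta(b_i,u_i+h_i)=\beta(b_i,u_i)+\lambda_i(h)+\beta(b_i+u_i,h_i).$$
Using this for $h$ and $-h$, we get $|\lambda_i(h)|\le\beta(b_i,u_i+h_i)+\beta(b_i,u_i-h_i)$. Thus $\Lambda_u:=\sum_i\lambda_i$ converges absolutely on $Y_b$. Summation gives (9) and $Y_b\subset Y_{b+u}$. The functional $\Lambda_u$ is continuous because $\Lambda_u\le\Phi_b(u+\cdot)$. Since $-u\in Y_{b+u}$, the same argument gives $Y_{b+u}\subset Y_b$.

(iii) The last term of (9) is positive for $h\ne0$. Also $\Phi_{b+u}(th)=o(t)$ as $t\downarrow0$, by convexity and dominated convergence. □

A solid cone is *strictly convex* if the sum of any two linearly independent elements of it is an interior point. It is *smooth* if it has only one supporting hyperplane at each nonzero boundary point.

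**Theorem 5.1.** *Let $\psi$ be a doubling function on a Banach space $E$. Then the cone*
$$C_\psi:=\{(t,x)\in\mathbb R\times E:t\ge0,\ \psi(x)\le t^2\}$$
*is a retract of a smooth, strictly convex, homogeneous solid BP cone in a nonseparable Banach space. In particular, this holds for $L(E)$ if the norm of $E$ is doubling.*

*Proof.* Let $\Gamma$ be a set of cardinality $\aleph_1$. Put $I:=E\times\Gamma$ and $b_{(x,\gamma)}:=x$, and write $Y:=Y_b$ and $\Phi:=\Phi_b$. The space $Y$ is nonseparable, since its elements have countable supports and its uncountably many coordinate maps are nonzero and continuous.

*Step 1: the cone.* In $Z:=\mathbb R^2\times Y$ consider the open convex set
$$\Omega:=\{(s,t,h):t>0,\ s>t\,\Phi(h/t)\}.$$
Its closure $K$ is a convex cone with interior $\Omega$. By Lemma 5.2(i), its points satisfy $s,t\ge0$ and $\|h\|\le t+A^2s$. So $K$ is a solid BP cone.

If $(s,0,h)\in K$, then $(\tau s,1,\tau h)\in K$, so $\Phi(\tau h)\le\tau s$ for all $\tau>0$. The quadratic growth of $\psi$ forces $h=0$. Therefore
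$$K=\{(s,t,h):t>0,\ s\ge t\,\Phi(h/t)\}\ \cup\ \{(s,0,0):s\ge0\}. \tag{10}$$
By Lemma 5.2(iii) and (10), $K$ is strictly convex, and it is smooth at boundary points with $t>0$. A functional in $K^*$ vanishing at $(1,0,0)$ has the form $ct+f(h)$, where $c+f(h)\ge0$ for all $h\in Y$. Hence $f=0$, and $K$ is smooth there as well.

*Step 2: translations.* Let $u\in Y$. For every $x\in E$, the set $\{i:b_i+u_i=x\}$ differs from $\{x\}\times\Gamma$ by a countable set, so it has cardinality $\aleph_1$. Hence there is a bijection $\pi$ of $I$ with $b_{\pi(i)}=b_i+u_i$ for all $i$.

Put $(Uh)_i:=h_{\pi(i)}$. Then $\Phi_{b+u}(Uh)=\Phi(h)$ for all $h\in E^I$. So $U$ is a linear bijection of $Y$ onto $Y_{b+u}=Y$. It is bounded by the closed graph theorem. Identity (9) becomes
$$\Phi(u+Uh)=\Phi(u)+\Lambda_u(Uh)+\Phi(h).$$
Consequently the invertible operator
$$g_u(s,t,h):=\big(s+t\Phi(u)+\Lambda_u(Uh),\ t,\ tu+Uh\big)$$
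preserves both $t$ and $s-t\Phi(h/t)$. It is therefore an automorphism of $K$.

*Step 3: dilations.* For $\lambda>0$ put $(V_\lambda h)_{(x,\gamma)}:=\lambda h_{(x/\lambda,\gamma)}$. Since $\beta(x,\lambda y)=\lambda^2\beta(x/\lambda,y)$, we have $\Phi(V_\lambda h)=\lambda^2\Phi(h)$. Thus $V_\lambda$ is an invertible operator on $Y$, and
$$d_\lambda(s,t,h):=(\lambda^2s,t,V_\lambda h)$$
is an automorphism of $K$. Now
$$g_ud_\lambda(1,1,0)=(\lambda^2+\Phi(u),1,u).$$
Every point of $\Omega$ is a positive multiple of such a point. Hence $K$ is homogeneous.

*Step 4: the retraction.* Fix $i_0$ with $b_{i_0}=0$, and note that $\beta(0,x)=\psi(x)$. Let $jx\in Y$ have the coordinate $x$ at $i_0$ and zero elsewhere. Define operators
$$J(t,x):=(t,t,jx),\qquad P(s,t,h):=\big(\tfrac{s+t}2,\,h_{i_0}\big).$$
Then $PJ=\mathrm{id}$ and $J(C_\psi)\subset K$. By (10), points of $K$ satisfy $\psi(h_{i_0})\le st\le(s+t)^2/4$. So $P(K)\subset C_\psi$. □

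Already the case $E=\mathbb R$ departs from the finite dimensional theory.

**Corollary 5.1.** *Let $H$ be the Hilbert space of density continuum and let $\varepsilon>0$. There is a smooth, strictly convex, homogeneous solid BP cone $K\subset\mathbb R^2\times H$ that is not a second-order cone and satisfies*
$$\{s,t\ge0,\ (1+\varepsilon)\|h\|^2\le st\}\ \subset\ K\ \subset\ \{s,t\ge0,\ \|h\|^2\le st\}.$$

*Proof.* Take $\psi(x)=x^2+\varepsilon\max\{x,0\}^2$ on $\mathbb R$. Then $h^2\le\beta(x,h)\le(1+\varepsilon)h^2$. So $\psi$ is doubling, $Y$ is $l_2(I)$ with an equivalent norm, and the inclusions follow from (10).

The affine plane $\{(s,1,jx):s,x\in\mathbb R\}$ meets $\operatorname{int}K$, and it meets the boundary of $K$ in the curve $s=\psi(x)$. This curve consists of arcs of two different parabolas. For a second-order cone it would lie on a conic. □

In separable spaces we retain a dense orbit.

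**Proposition 5.1.** *Let $K\subset Z$ be a homogeneous solid BP cone. Every separable subspace of $Z$ lies in a separable closed subspace $Z'$ in which $K\cap Z'$ is an almost homogeneous solid BP cone.*

*Proof.* Let $Z_0$ be spanned by the given subspace and an interior point $e$. Choose recursively an increasing sequence of countable groups $G_n$ of automorphisms such that $G_ne$ contains a dense subset of $Z_n\cap\operatorname{int}K$, and let $Z_{n+1}$ be the span of $G_nZ_n$. The group $\bigcup_n G_n$ preserves $Z':=\operatorname{cl}\bigcup_n Z_n$. Its orbit through $e$ is dense in $Z'\cap\operatorname{int}K$, and hence in $K\cap Z'$. □

## 6. Lorentz cones and homogeneous BP cones in some classical Banach spaces

It remains to find doubling norms. Complex spaces are regarded as real spaces in (6).

**Theorem 6.1.** *Let $(X_0,H)$ be a compatible couple of complex Banach spaces, where $H$ is a Hilbert space, and let $0<\theta<1$. Then the norm of the complex interpolation space $E=[X_0,H]_\theta$ is doubling with constant $A=\cosh^2a$, where $a>0$ is given by $\cosh(a\theta)=2$.*

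*Proof.* Consider the probability measures $\mu=(\frac12,\frac12)$ on two points and $\nu=(\frac1{2A},\frac1{2A},1-\frac1A)$ on three points. For a complex Banach space $F$ and $w\in\mathbb C$, define $T_w:L^2(\mu;F)\to L^2(\nu;F)$ by
$$T_w(x+h,\,x-h):=(x+wh,\ x-wh,\ x).$$
Let $\Delta$ refer to the squared norm of $F$. The squared norms of the argument and of its image are, respectively,
$$\|x\|^2+\tfrac12\Delta(x,h)\qquad\text{and}\qquad\|x\|^2+\tfrac1{2A}\Delta(x,wh).$$
So $T_w$ is a contraction exactly when $\Delta(x,wh)\le A\Delta(x,h)$ for all $x,h$. This holds in every $F$ for real $w\in[-1,1]$, by convexity. It holds in $H$ whenever $|w|^2\le A$, by the parallelogram law.

The entire function $w(z):=\cosh(az)$ is bounded on the strip $0\le\operatorname{Re}z\le1$. For real $t$ it satisfies
$$w(it)\in[-1,1],\qquad |w(1+it)|^2\le A,\qquad w(\theta)=2 .$$
By [4, Theorem 5.1.2], $[L^2(\mu;X_0),L^2(\mu;H)]_\theta=L^2(\mu;E)$ with equal norms, and likewise for $\nu$. If $f$ is an admissible analytic function for the couple built on $\mu$, then $z\mapsto T_{w(z)}f(z)$ is admissible for the couple built on $\nu$, with no larger norm. Evaluation at $\theta$ shows that $T_2$ is a contraction for $F=E$. This is (6). □

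**Example 6.1.** Inequality (6) passes to closed real subspaces. For $1<p<\infty$, $p\ne2$, the complex spaces $l_p$, $L^p[0,1]$ and $S_p$ are isometric to interpolation spaces between the corresponding spaces of exponent 2 and of exponent 1 or $\infty$. For $p=2$, (6) holds with $A=4$. So for $1<p<\infty$ the usual norms of these spaces, real or complex, are doubling, and Theorem 5.1 applies to their Lorentz cones.

We can now settle the case of the cones $C_X=\{x\in X:\|(x_2,x_3,\dots)\|\le x_1\}$ from [8, Definition 4.1].

**Corollary 6.1.** *Let $X$ be one of the spaces $l_p$ $(1\le p\le\infty)$, $c_0$ and $c$.*

*(i) If $X=l_p$ with $1<p<\infty$, then $C_X$ is a retract of a homogeneous solid BP cone. In the other cases it is not even a section of one.*

*(ii) The cone $C_X$ is a section of an infinitesimally homogeneous solid BP cone if and only if $X=l_2$.*

*(iii) The cone $C_X$ is itself homogeneous if and only if $X=l_2$.*

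*Proof.* The cone $C_X$ is linearly isomorphic to $L(X)$. Assertion (i) follows from Example 6.1 and Theorem 3.1, since the remaining spaces are not reflexive. Assertions (ii) and (iii) follow from Theorem 4.1 and Proposition 2.1. □

In particular, homogeneous solid BP cones need not be infinitesimally homogeneous.

**Theorem 6.2.** *For a separable Banach lattice $E$ the following are equivalent.*

*(i) $E$ is superreflexive.*

*(ii) $E$ is isomorphic to a complemented subspace of a Banach space with a smooth, strictly convex, homogeneous solid BP cone.*

*(iii) $E$ embeds isomorphically into a Banach space with a homogeneous solid BP cone.*

*(iv) $E$ embeds isomorphically into a separable Banach space with an almost homogeneous solid BP cone.*

*Proof.* Assume (i). Then $E$ is isomorphic to a lattice of measurable functions that is $p$-convex and $p/(p-1)$-concave with constants one, for some $1<p<2$ [14, Sections 1.b, 1.d and 1.f]. By Pisier's theorem [17], the complexification of such a lattice has the form $[X_0,H]_\theta$, with $H$ a Hilbert space and $0<\theta<1$. So $E$ has an equivalent doubling norm by Theorem 6.1. Theorem 5.1 gives (ii).

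Clearly (ii) implies (iii). Proposition 5.1 shows that (iii) implies (iv), and Theorem 3.1 shows that (iv) implies (i). □

## 7. Application to approximation problems

Let the norm of $E$ be doubling with constant $A$, and let $\psi=\|\cdot\|^2$. By (7),
$$\beta(x,h)\le A^2\beta(x+h,-h).$$
So the symmetry coefficient of the Bregman distance of $\psi$, in the sense of [2], is at least $A^{-2}$. For Schatten $p$-norms with $1<p<\infty$, this bound does not depend on the size of the matrices.

The same inequalities extend the iterative refinement argument given for $l_p$ in [1]. Let $F\subset E$ be a linear subspace, let $\hat x\in E$, and put $m:=\inf\{\|y\|^2:y\in\hat x+F\}$.

**Proposition 7.1.** *Let $y\in\hat x+F$ and $c\ge1$, and let $q$ be a function on $F$ with $\beta(y,\cdot)\le q\le c\,\beta(y,\cdot)$. Suppose that $h\in F$ attains at least half of the supremum over $F$ of the model $r:=-\psi'(y;\cdot)-q$. If $k\in\mathbb N$ satisfies $(1+1/A)^k\ge cA^2$, then*
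$$\|y+h\|^2-m\le(1-2^{-k-1})(\|y\|^2-m).$$

*Proof.* Let $v\in F$. By (8) and (6), $\Delta(y,v)\le\Delta(y\pm v,2v)\le A\Delta(y\pm v,v)$. Therefore
$$\Delta(y,2v)=2\Delta(y,v)+\Delta(y+v,v)+\Delta(y-v,v)\ge2(1+1/A)\Delta(y,v).$$
Together with (7), this gives $q(2^{-k}v)\le2^{-k}\beta(y,v)$. Hence $r(2^{-k}v)\ge2^{-k}(\psi(y)-\psi(y+v))$, and so $\sup_Fr\ge2^{-k}(\psi(y)-m)$. The assertion follows because $\psi(y)-\psi(y+h)\ge r(h)$. □

Repeating this step gives linear convergence of the values, at a rate depending only on $A$ and $c$.

## Conclusion

Homogeneity of a solid BP cone forces superreflexivity, and its infinitesimal form characterizes Hilbert spaces up to isomorphism. For separable Banach lattices, superreflexivity is also sufficient for an embedding into a space with a homogeneous solid BP cone.

Two questions are not settled here. We do not know whether every superreflexive space admits such an embedding; an equivalent doubling norm would suffice. Also, the homogeneous cones of Section 5 live in nonseparable spaces, and in separable spaces we obtain only dense orbits. Whether a separable space with a homogeneous solid BP cone must be isomorphic to a Hilbert space is a conic counterpart of Mazur's rotation problem [5].
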